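# Computational Limits of Estimation and Inference for the Genetic Covariance of Binary Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic covariance is often estimated from a small study of one trait and a much larger study of another. For two sparse generalized linear models, Wang, Li and Li (2021) bound the bias of their estimator by $\sqrt{s_\beta s_\gamma}\log p/\sqrt{n_yn_z}$. We study how far this can be improved for two logistic traits observed in disjoint cohorts. We assume a well-conditioned sub-Gaussian design, $s_\beta\le s_\gamma\le p^{1/2-c}$, and polynomial growth conditions. Apart from the parametric term, the minimax rate is $s_\beta\log p/\sqrt{n_yn_z}$. We construct a polynomial-time estimator with rate
$$\sqrt{\frac{\log p}{n_z}}\ \max_{k\ge1}\Big(\frac{s_\beta\log p}{n_y}\Big)^{k/2}\min(s_\gamma,s_\beta^k)^{1/2},$$
which can lie polynomially far from both. This rate is optimal up to constants among estimators that see the first cohort in full and make polynomially many statistical queries about the second. It is also a lower bound for polynomials of degree $O(\log p)$. When $n_z\le s_\beta^2$ and $p\ge n_y^5$, the planted clique conjecture implies that no polynomial-time estimator improves its exponent. The resulting sparsity threshold for root-$n$ inference has infinitely many phases.

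## 1 Introduction

Genome-wide association studies differ greatly in size. A disease that is costly to diagnose may be recorded in a few thousand people, while a related condition is recorded in an entire biobank. A study of their shared genetic basis must therefore ask how much the large cohort can compensate for the small one.

Let $x$ be a row vector of $p$ variants, with first coordinate equal to one. Let $y$ and $z$ be binary traits with
$$f^*(x)=E(y\mid x)=f(x\beta),\qquad g^*(x)=E(z\mid x)=f(x\gamma),\qquad f(u)=1/(1+e^{-u}).\tag{1}$$
Their genetic covariance on the observed scale is $I^*=\mathrm{Cov}(f^*(x),g^*(x))$. We observe $(x,y)$ and $(x,z)$ in disjoint cohorts from one population, with sizes of order $n_y$ and $n_z$. Put $n=\min(n_y,n_z)$, and label the traits so that the sparsity levels satisfy $s_\beta\le s_\gamma$. The Lasso estimates the two coefficient vectors with errors of order
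$$a=\sqrt{s_\beta\log p/n_y},\qquad b=\sqrt{s_\gamma\log p/n_z}.$$

Theorem 1 of Wang, Li and Li (2021) estimates $I^*$ with error $n^{-1/2}+ab$. Their Theorem 4 does better when the first trait is linear. Root-$n$ inference then needs only $s_\beta\log p=o(\sqrt{\max(n_y,n_z)})$, consistency of the two fits, and a mild bound on $s_\gamma$. Thus the large cohort relaxes the sparsity requirement on a trait that it does not measure.

This raises the question of whether a binary trait can benefit in the same way. We show that with unlimited computation it can. An efficient estimator recovers part of the benefit, and our lower bounds identify which part.

### 1.1 Related literature

Guo et al. (2019) and Ma et al. (2024) study genetic relatedness through bilinear functionals of regression coefficients. For treatment effects and regression slopes, one ultra-sparse model is known to suffice for root-$n$ inference (Athey, Imbens and Wager, 2018; Bradic et al., 2019). The closest upper bound is that of Liu, Wang and Wang (2023). They calibrate against the first derivative of the link and require sparsity $o(\sqrt n/\log p)$ in one model, with samples of comparable size. Zhang, Chakrabortty and Bradic (2023) treat very unequal samples.

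Meza (2025) balances second-order Taylor terms of a nonlinear outcome model. Jin, Mackey and Syrgkanis (2025) reach sparsity $n^{r/(r+1)}$ in partially linear models through conditions on the treatment noise. Xie and Huang (2026) give computational barriers for linear functionals in sparse linear regression. Their barrier comes from an unknown design covariance, whereas our Theorem 3 holds when that covariance is known to be the identity.

We borrow several tools:

- The calibration step combines exponentiated gradient (Kivinen and Warmuth, 1997) with multiaccuracy and its online-to-batch conversion (Hébert-Johnson et al., 2018; Gupta et al., 2022).
- The search over $t$-sparse directions, and the resulting factor $\sqrt t(s/t)^{k/2}$, come from sparse matrix and tensor PCA (Ding et al., 2019; Choo and d'Orsi, 2021).
- The lower bounds use sparse mixtures (Cai and Guo, 2017), average correlations (Feldman et al., 2017) and samplewise degree (Brennan et al., 2021).
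- The first step of our planted clique reduction follows Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

### 1.2 Our contributions

For an integer budget $1\le t\le s_\beta$, define
$$\tau=\sqrt{\frac{t\log p}{n_z}},\qquad B_{k,t}=a^k\min\Big\{b,\Big(\frac{s_\beta}{t}\Big)^{k/2}\tau\Big\},\qquad R_t=\max_{k\ge1}B_{k,t}.\tag{2}$$
Then $R_t\le ab$, the quantity $R_1$ is the rate in the abstract, and $R_{s_\beta}=B_{1,t}=s_\beta\log p/\sqrt{n_yn_z}$. Under the design and growth conditions of Section 3, we prove three results.

First, an estimator computable in time $p^{O(t)}$ has error $n^{-1/2}+R_t$. It does not use $s_\beta$ or $s_\gamma$.

Second, this rate cannot be improved with $p^{O(t)}$ statistical queries, or by polynomials of degree $O(t\log p)$. This holds for $t=1$ and for $t\le s_\gamma^2\log p/n_z$. Both models are correctly specified in the hard examples. The term $B_{k,t}$ arises from linkage disequilibrium of order $k+1$, which reaches $I^*$ through the $k$th derivative of the link.

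Third, for $n_z\le n_y^2$ and $p\ge n_y^5$, a reduction from planted clique gives a conditional lower bound for every polynomial-time estimator.

For example, take $n_z=n_y^2$ and $s_\gamma=n_y^{7/4}$. The product bound gives root-$n$ inference for $s_\beta$ up to about $n_y^{1/4}$. Our polynomial-time method reaches $n_y^{3/4}$, which is also the limit for polynomially many queries. Unlimited computation reaches every exponent below one.

Section 2 describes the method, Section 3 states the results and Section 4 discusses their scope. Proofs are in the Supplementary Material.

**Notations.** Write $L=\log p$. For functions of $x$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the population $L_2$ inner product and norm, with fitted quantities held fixed. The constants $c,C>0$ may change between occurrences. Stochastic orders are uniform over the model.

## 2 Calibrated estimation of genetic covariance and construction of confidence interval

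### 2.1 Fitting the working models

Let the cohorts have sizes $2n_y$ and $3n_z$. Divide them into equal folds $\tilde{\mathcal I}_y,\mathcal I_y$ and $\tilde{\mathcal I}_z,\check{\mathcal I}_z,\mathcal I_z$. On $\tilde{\mathcal I}_y$ and $\tilde{\mathcal I}_z$, compute the logistic Lasso estimates $\hat\beta$ and $\hat\gamma$ with penalties $c_1\sqrt{L/n_y}$ and $c_1\sqrt{L/n_z}$. Put $\hat f(x)=f(x\hat\beta)$ and $\tilde g(x)=f(x\hat\gamma)$.

### 2.2 Calibrating the denser model

A doubly robust estimator built from $\hat f$ and a function $\hat g$ has bias $\langle f^*-\hat f,\hat g-g^*\rangle$. We make $\hat g-g^*$ nearly orthogonal to the Taylor terms of $f^*-\hat f$, while keeping it as small as $\tilde g-g^*$. For a fixed integer $K$, define
$$\mathcal V=\{v\in(2\sqrt t)^{-1}\mathbb Z^p:\|v\|_0\le t,\ \|v\|_2\le1\},$$
$$\Phi=\Big\{x\mapsto f^{(k)}(x\hat\beta)\prod_{l=1}^k(xv_l):1\le k\le K,\ v_l\in\mathcal V\Big\}.$$
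Let $[\phi]$ be $\phi$ clipped to $[-1/\tau,1/\tau]$, and let $\Pi$ denote clipping to $[0,1]$. Number $\check{\mathcal I}_z$ as $1,\dots,n_z$. Starting from $S_{0,\phi}=0$, set
$$w_{i,\phi}=\frac{e^{\tau S_{i-1,\phi}}}{n_z|\Phi|+\sum_{\phi'}e^{\tau S_{i-1,\phi'}}},\qquad h_i=\sum_{\phi}w_{i,\phi}[\phi],\qquad g_i=\Pi(\tilde g+h_i/\tau),$$
$$\xi_{i,\phi}=[\phi](x_i)\{z_i-g_i(x_i)\},\qquad S_{i,\phi}=S_{i-1,\phi}+\xi_{i,\phi}-c_2\tau.\tag{3}$$
The calibrated fit is $\hat g=n_z^{-1}\sum_ig_i$.

### 2.3 Estimating the genetic covariance and constructing a confidence interval

Let $\bar f$ and $\bar z$ be the means of $\hat f(x_i)$ and $z_i$ over $\mathcal I_z$. Define
$$\hat I=\frac1{n_z}\sum_{i\in\mathcal I_z}\{\hat f(x_i)-\bar f\}(z_i-\bar z)+\frac1{n_y}\sum_{i\in\mathcal I_y}\{y_i-\hat f(x_i)\}\{\hat g(x_i)-\bar z\}.\tag{4}$$
Let $\hat v_z$ and $\hat v_y$ be the empirical variances of the two sets of summands, and put $\hat\sigma^2=\hat v_z/n_z+\hat v_y/n_y$. For any fixed $\omega>0$, set
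$$CI(\alpha)=\hat I\pm z_{1-\alpha/2}\max(\hat\sigma,\omega n^{-1/2}).\tag{5}$$
The floor removes the need for a lower bound on the variance.

> **Algorithm 1** (budget $t$).
> 1. Split the cohorts and fit the two Lassos.
> 2. Compute $\hat g$ by one pass of (3).
> 3. Return (4) and (5).

## 3 Convergence rates and computational limits

Fix a sufficiently large $C_0$ and any $c_0\in(0,1)$. Limits are taken as $n\to\infty$.

**Assumption 1.** For every unit vector $v$, $\|xv\|_{\psi_2}\le C_0$ and $E(xv)^2\ge1/C_0$.

**Assumption 2.** Model (1) holds with $\|\beta\|_0\le s_\beta$, $\|\gamma\|_0\le s_\gamma$ and $\|\beta\|_2,\|\gamma\|_2\le C_0$.

**Assumption 3.** $s_\beta\le s_\gamma\le n_z/L$, $\ s_\beta L\le n^{1-c_0}$ and $\max(n_y,n_z)\le p\le n^{1/c_0}$.

**Assumption 4.** $s_\beta\to\infty$ and $p\ge s_\gamma^{2+c_0}$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1 and 2. Assumption 4 is needed only for the lower bounds. Take $K=\lceil1/c_0\rceil$, so that $a^K\le n^{-1/2}$, and take $c_1,c_2$ large in terms of $C_0,c_0$.

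### 3.1 Theoretical properties of the calibrated estimator

**Theorem 1.** *Under Assumptions 1–3 and for $1\le t\le s_\beta$, Algorithm 1 runs in time $p^{O(t)}$ and*
$$|\hat I-I^*|=O_P(n^{-1/2}+R_t).$$
*If $R_t=o(n^{-1/2})$, then $CI(\alpha)$ has length $O(n^{-1/2})$ and asymptotic coverage at least $1-\alpha$. If $z$ is an arbitrary binary trait, the same conclusions hold with $b$ replaced by one and the conditions on $\gamma$ and $s_\gamma$ dropped.*

The choice $t=s_\beta$ attains the following benchmark.

**Theorem 2.** *Under Assumptions 1–4 and for large $n$, every estimator $\check I$ satisfies*
$$\sup_{P\in\mathcal P}P\big\{|\check I-I^*|\ge c\,(n^{-1/2}+s_\beta L/\sqrt{n_yn_z})\big\}\ge2/5.$$

Since $B_{k,1}^2/B_{1,1}^2=a^{2k-2}\min(s_\gamma,s_\beta^k)/s_\beta$, the choice $t=1$ is already minimax when $\min(s_\gamma,s_\beta^2)L\lesssim n_y$. This includes cohorts of comparable size. A gap can open only when the sparser trait has a much smaller cohort.

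### 3.2 Optimality under a computational budget

A *query estimator* sees the whole $y$ cohort and has unlimited computing time. It learns about the second cohort through adaptively chosen summary statistics. Its $j$th query names a function $\phi$ and requests $E\phi(x)$ or $E\{\phi(x)z\}$. The answer may be any number within $\upsilon_j\|\phi\|$ of the truth, where
$$\upsilon_j=\sqrt{\log(j+1)/n_z}.$$
The factor $\upsilon_j$ is the usual order of simultaneous sampling error for a prespecified list of averages. Performance is measured against the worst permitted answers. This is a variant of the statistical query model of Kearns (1998).

An estimator has *order $D$* if it is a sum of functions that each depend on the whole $y$ cohort and on at most $D$ members of the $z$ cohort. Polynomials of degree $D$ and U-statistics of order $D$ are examples.

**Theorem 3.** *Suppose Assumptions 1–4 hold, and either $t=1$ or $1\le t\le\min(s_\beta,s_\gamma^2L/n_z)$. For every fixed $A\ge1$ there is $c>0$ such that the following hold for large $n$.*

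*(i) Some query estimator with $p^{O(t)}$ queries has error $O_P(n^{-1/2}+R_t)$.*

*(ii) Every query estimator with at most $p^{At}$ queries has error at least $c(n^{-1/2}+R_t)$ with probability at least $2/5$ under some $P\in\mathcal P$.*

*(iii) Every estimator of order at most $AtL$ has maximal root mean squared error at least $c(n^{-1/2}+R_t)$.*

No conjecture is used here. In the hard examples the variants take values $\pm1$, $E(x^\top x)$ is the identity, and both genetic variances are bounded away from zero. A perfect reference panel for pairwise linkage disequilibrium would not remove the barrier.

### 3.3 A lower bound for all polynomial-time estimators

The *planted clique conjecture* concerns sequences of graph sizes $M\to\infty$ and clique sizes at most $M^{1/2-c}$, for any fixed $c>0$. It states that no randomized polynomial-time test distinguishes, with vanishing errors, $G(M,1/2)$ from the same graph with a uniformly placed clique. As usual in such reductions, we allow real arithmetic and sampling from standard distributions.

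**Theorem 4.** *Suppose Assumptions 1–4 hold, $n_z\le n_y^2$ and $p\ge n_y^5$. Fix $\eta\in(0,1)$. Under the planted clique conjecture, no polynomial-time estimator satisfies, for all large $n$,*
$$\sup_{P\in\mathcal P}P\Big\{|\check I-I^*|>n^{-\eta}a^2b\min\big(1,s_\beta/\sqrt{n_z}\big)\Big\}\le1/3.\tag{6}$$

Theorems 2 and 4 together match the exponent of $n^{-1/2}+R_1$ in two regimes. The first is $n_z\le s_\beta^2$, where $R_1=\max(B_{1,1},a^2b)$. The second is $b=n^{-o(1)}$ with $n_z\le s_\beta n_y$. There $a\le\sqrt L\min(1,s_\beta/\sqrt{n_z})$, so the terms with $k\ge3$ do not affect the exponent.

### 3.4 Sparsity thresholds for root-$n$ inference

**Corollary 1.** *Under Assumptions 1–4, let $n_y=n$, $n_z=n^{\rho+o(1)}$, $s_\beta=n^{\sigma+o(1)}$ and $s_\gamma=n^{\rho-d+o(1)}$, with $0\le d<1$. Put*
$$\sigma^*=\min_{k\ge1}\max\Big\{\frac12+\frac{\rho-1}{2k},\ 1-\frac{1-d}{k}\Big\}.$$
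*If $\sigma<\sigma^*$, Algorithm 1 gives a valid interval of length $O(n^{-1/2})$ in polynomial time. If $\sigma>\sigma^*$, no query estimator with polynomially many queries has error $O_P(n^{-1/2})$, and no estimator of order $O(\log p)$ has root mean squared error $O(n^{-1/2})$.*

This follows from Theorems 1 and 3, because $B_{k,1}$ has exponent $\{k(\sigma-1)+\min(-d,k\sigma-\rho)\}/2$. The table compares the thresholds for $\sigma$.

| $n_z$ | $s_\gamma\log p$ | Product bound $ab$ | Threshold $\sigma^*$ | Unlimited computation |
|---|---|---|---|---|
| $n$ | $n^{3/4}$ | 1/4 | 1/2 | 1/2 |
| $n^{3/2}$ | $n^{3/2}$ | 0 | 5/8 | 3/4 |
| $n^2$ | $n^{7/4}$ | 1/4 | 3/4 | 1 |
| $n^2$ | $n^2$ | 0 | 2/3 | 1 |
| $n^3$ | $n^3$ | 0 | 3/4 | 1 |

For $d=0$ the threshold is a staircase in $\rho$. It equals $(\rho+1)/4$ on $[1,5/3]$, $2/3$ on $[5/3,2]$, $(\rho+2)/6$ on $[2,5/2]$, $3/4$ on $[5/2,3]$, and so on. On a flat piece, a polynomially larger biobank does not raise the threshold. For $\rho\le5/3$ and $p\ge n^5$, Theorem 4 makes this threshold necessary for all polynomial-time estimators under the planted clique conjecture.

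## 4 Discussion

The product bound for genetic covariance can be improved by polynomial factors. When the sparser trait is linear, its Taylor expansion ends at the first term. For a logistic trait, each higher term needs more data or more computation to remove, and the balance between these costs gives (2).

The results have four limitations. The lower bounds concern disjoint cohorts, although Theorem 1 covers overlapping cohorts after the shared individuals are divided between them. Outside the regimes of Section 3.3, the terms with $k\ge2$ are shown to be necessary only for the two classes in Theorem 3. We do not know whether $R_t$ is optimal at intermediate budgets $t>\max(1,s_\gamma^2L/n_z)$. Finally, Algorithm 1 establishes attainability, but its dictionary is too large for genome-wide use and we report no numerical experiments.

## Supplementary Material

### A. Proof of Theorem 1

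We use the standard bound for the logistic Lasso (Negahban et al., 2012, Section 4.4; Wainwright, 2019, Chapter 9). Under Assumptions 1 and 2, if $c_1$ is large and $s_\beta L\le cn_y$, then with probability tending to one
$$\|\hat\beta-\beta\|_2\le Ca,\qquad\|\hat\beta-\beta\|_1\le C\sqrt{s_\beta}\,a.\tag{7}$$
The design need not be centered, since randomly replacing $(x,y)$ by $(-x,1-y)$ leaves the loss unchanged. Likewise $\|\tilde g-g^*\|=O_P(b)$, which is trivial when $b$ is bounded away from zero.

For $v\in\mathcal V$, the integer vector $2\sqrt t\,v$ has $\ell_1$ norm at most $2t$. Hence $|\mathcal V|\le(2p+1)^{2t}$. This gives the running time and the bound $\log(n_z|\Phi|)\le CtL=Cn_z\tau^2$. Also $\Phi=-\Phi$, $\max_\Phi\|\phi\|\le C$ and $\tau\to0$.

Every $\delta\in\mathbb R^p$ can be written as
$$\delta=\sum_{v\in\mathcal V}\lambda_vv,\qquad\sum_v|\lambda_v|\le2(\|\delta\|_2+\|\delta\|_1/\sqrt t).\tag{8}$$
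To see this, sort the coordinates by magnitude and cut them into blocks of size $t$. The block norms sum to at most $\|\delta\|_2+\|\delta\|_1/\sqrt t$. Rounding a $t$-sparse vector of norm at most one toward zero gives a point of $\mathcal V$ and a $t$-sparse remainder of norm at most $1/2$. Iterating gives (8).

**Lemma 1.** *Condition on $\hat\beta$ and $\tilde g$, and let $\mu_{i,\phi}=\langle[\phi],g^*-g_i\rangle$. Suppose the recursion is run with any increments satisfying*
$$E(e^{\pm\tau\xi_{i,\phi}}\mid\text{past})\le1\pm\tau\mu_{i,\phi}+C_1\tau^2.\tag{9}$$
*If $c_2\ge2C_1$, then for large $n$,*
$$E\|\hat g-g^*\|^2\le\|\tilde g-g^*\|^2+n_z^{-1},\qquad E\max_{\phi\in\Phi}|\langle\phi,g^*-\hat g\rangle|\le C\tau.$$

*Proof.* Put $\Psi_i=\log\{1+(n_z|\Phi|)^{-1}\sum_\phi e^{\tau S_{i,\phi}}\}\ge0$. Then $\Psi_0\le1/n_z$ and
$$\Psi_i-\Psi_{i-1}\le\sum_\phi w_{i,\phi}\big(e^{\tau\xi_{i,\phi}-c_2\tau^2}-1\big).$$
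For large $n$ we have $1+\tau\mu_{i,\phi}\ge1/2$, so $1+\tau\mu_{i,\phi}+C_1\tau^2\le(1+\tau\mu_{i,\phi})e^{c_2\tau^2}$. The conditional mean of $\Psi_i-\Psi_{i-1}$ is therefore at most $\tau\langle h_i,g^*-g_i\rangle$.

Since $g^*\in[0,1]$, the projection defining $g_i$ gives, pointwise,
$$h_i(g^*-g_i)\le\tau(g_i-\tilde g)(g^*-g_i)\le\tfrac\tau2\{(g^*-\tilde g)^2-(g^*-g_i)^2\}.$$
Summing over $i$ yields
$$E\Psi_{n_z}+\frac{\tau^2}2\sum_iE\|g_i-g^*\|^2\le\frac1{n_z}+\frac{n_z\tau^2}2\|\tilde g-g^*\|^2.$$
Convexity and $n_z\tau^2\ge2$ give the first claim.

Because $\tau S_{n_z,\phi}\le\Psi_{n_z}+\log(n_z|\Phi|)$, the same inequality gives $E\max_\phi\sum_i\xi_{i,\phi}\le Cn_z\tau$. By (9),
$$E\exp\Big\{\tau\sum_i(\mu_{i,\phi}-\xi_{i,\phi})\Big\}\le e^{C_1n_z\tau^2}.$$
Summing over $\phi$ and applying Jensen's inequality gives $E\max_\phi\sum_i(\mu_{i,\phi}-\xi_{i,\phi})\le Cn_z\tau$. Add the two bounds and use $\Phi=-\Phi$ to obtain $E\max_\phi|\langle[\phi],g^*-\hat g\rangle|\le C\tau$. Finally, $|\phi-[\phi]|\le\tau\phi^2$ and $|g^*-\hat g|\le1$. ∎

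The increments in (3) satisfy (9), because $|\tau\xi_{i,\phi}|\le1$ and their conditional second moments are at most $\|\phi\|^2$. In particular, $\|\hat g-g^*\|=O_P(b)$.

Let $\delta=\beta-\hat\beta$. The derivatives of $f$ are bounded, so
$$f^*(x)-\hat f(x)=\sum_{k=1}^Kf^{(k)}(x\hat\beta)(x\delta)^k/k!+O(|x\delta|^{K+1}).$$
Take the inner product of the $k$th term with $\hat g-g^*$. It is $O_P(a^kb)$ by Cauchy–Schwarz. It is also $O_P\{a^k(s_\beta/t)^{k/2}\tau\}$ by (7), (8) and Lemma 1. The remainder contributes $O_P(a^{K+1})$. Thus
$$\langle f^*-\hat f,\hat g-g^*\rangle=O_P(R_t)+o_P(n^{-1/2}).\tag{10}$$

Now condition on the training folds, and replace $\bar f$ and $\bar z$ in (4) by their population values. This changes $\hat I$ by $O_P\{n_z^{-1}+n_z^{-1/2}(a+n_y^{-1/2})\}=o_P(n^{-1/2})$. What remains is a sum of two independent averages of bounded variables. Its mean is $I^*+\langle f^*-\hat f,\hat g-g^*\rangle$ and its variance is some $\sigma_n^2\le C/n$. With (10), this proves the rate.

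Boundedness also gives $n(\hat\sigma^2-\sigma_n^2)=o_P(1)$. For coverage, apply the Berry–Esseen theorem when $n\sigma_n^2\ge\epsilon$ and Chebyshev's inequality otherwise, then let $\epsilon\downarrow0$. The model for $z$ was used only to bound $\|\tilde g-g^*\|$, which is always at most one. This proves the last assertion. ∎

### B. Least favorable families

Let $G$ be a symmetric function of $m$ independent signs. Let $G'$ be the same function of another $m$ independent signs, $r$ of which are shared with the first set. Then
$$0\le\mathrm{Cov}(G,G')\le(r/m)\mathrm{Var}(G).\tag{11}$$
Indeed, if $\hat G_j$ is the common Walsh coefficient of degree $j$, the covariance is $\sum_{j\ge1}\binom rj\hat G_j^2$, and $\binom rj\le(r/m)\binom mj$.

Put $F(u)=\{f(u+1)+f(u-1)\}/2$. The function $F-1/2$ is odd with positive derivative. It is analytic and not a polynomial, so for each $k$ there is $\beta_0\in[0,1]$ with $F^{(k)}(\beta_0)\ne0$. A standardized sum $T$ of independent signs has $P(|T|\ge1/2)\ge c$ by the Paley–Zygmund inequality. Hence, for $0<u,u'\le1$,
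$$E\{F(uT)\,\mathrm{sgn}\,T\}\ge cu,\qquad\mathrm{Cov}\{F(uT),F(u'T)\}\ge cuu'.\tag{12}$$

Below, $U$ consists of at most $K+1$ independent uniform subsets of disjoint blocks of coordinates. The subsets have size at most $s_\gamma$ and the blocks have size at least $cp$. Let $r$ be the total overlap of $U$ with an independent copy $U'$, and put $\kappa=c_0/4$. Hoeffding's comparison of sampling with and without replacement, together with Assumption 4, gives
$$Ep^{\kappa r}\le\exp(Cp^\kappa s_\gamma^2/p)\to1.\tag{13}$$

**Lemma 2.** *Let $k=1$, or let $2\le k\le K$ with $s_\gamma L\ge n_y$ and $t\le s_\gamma b^2$. For small fixed $\epsilon>0$ and large $n$, there are $P_0,P_U\in\mathcal P$ with the following properties.*

*(a) $I^*(P_0)=0$ and $I^*(P_U)=\Delta$ for all $U$, where $|\Delta|\ge c\epsilon^{k+2}B_{k,t}$.*

*(b) The density of $x$ under $P_U$ relative to $P_0$ is at least $1/2$.*

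*(c) Let $\Lambda_U$ be the likelihood ratio of the $y$ cohort and $\ell_U$ that of one observation $(x,z)$. Then, with $C$ independent of $\epsilon$,*
$$E_0\Lambda_U\Lambda_{U'}\le p^{C\epsilon^2r},\qquad0\le\chi(U,U'):=E_0\ell_U\ell_{U'}-1\le C\epsilon^2\frac{rL}{n_z}\Big(1+\frac rt\Big)^k.\tag{14}$$
*For $k=1$ the factor $(1+r/t)^k$ can be omitted.*

*Proof.* Write $x=(1,e_1,e_2,w)$, where $w\in\{\pm1\}^{p-3}$ and $e_1,e_2$ are independent uniform signs, independent of $w$. Under $P_0$, let $w$ be uniform and set
$$P_0(y\mid x)=P_U(y\mid e_1),\qquad P_0(z\mid x)=P_U(z\mid e_2).$$
These probabilities will not depend on $U$ and will be bounded away from zero and one. A logistic model in one sign is saturated, so $P_0\in\mathcal P$, and $I^*(P_0)=0$.

*The case $k=1$.* Keep $w$ uniform, and let $T$ be its standardized sum over a set $U$ of size $s_\beta-2$. Put
$$f^*=f(e_1+\epsilon aT),\qquad g^*=f\big(e_2+\epsilon\sqrt{s_\beta L/n_z}\,T\big).$$
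Then (12) gives (a). Given the trait and $(e_1,e_2)$, the one-observation likelihood ratios have mean one. Their variances are at most $C\epsilon^2s_\beta L/n_y$ and $C\epsilon^2s_\beta L/n_z$. Now (11) gives (c).

*The case $k\ge2$.* Let $U=(U_0,\dots,U_k)$, with $|U_0|=s_\gamma-1$ and $|U_l|=\lfloor(s_\beta-2)/k\rfloor$ for $l\ge1$. Let $T_l$ be the standardized sum of $w$ over $U_l$, and put
$$\zeta=\mathrm{sgn}\,T_0,\qquad H=\prod_{l=1}^k\mathrm{sgn}\,T_l,\qquad\theta=\epsilon\min\{1,(s_\beta/t)^{k/2}\tau/b\}.$$
Under $P_U$, give $w$ the density $1+\theta\zeta H$ relative to the uniform law, and set
$$f^*=f\Big(\beta_0+e_1+\epsilon a\sum_{l=1}^kT_l\Big),\qquad g^*=f(e_2+\epsilon bT_0).$$
The density lies in $[1/2,3/2]$, which gives (b) and Assumption 1. It preserves the joint law of any $k$ of the $k+1$ blocks. Therefore $E(x^\top x)$ is the identity and
$$I^*(P_U)=\theta\,E_0\Big\{HF\Big(\beta_0+\epsilon a\sum_{l\ge1}T_l\Big)\Big\}\,E_0\{\zeta F(\epsilon bT_0)\}.$$
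The function $H$ is orthogonal to every monomial that omits one of $T_1,\dots,T_k$. By Taylor's theorem, the first expectation is $(\epsilon a)^k\{F^{(k)}(\beta_0)(E_0|T_1|)^k+O(a)\}$. With (12), this gives (a).

The one-observation likelihood ratios are $(1+\theta\zeta H)(1+G_y)$ and $(1+\theta\zeta H)(1+G_z)$. Given the trait and $(e_1,e_2)$, $G_y$ is a function of $\sum_{l\ge1}T_l$ and $G_z$ is a function of $T_0$. Both are bounded and centered under $P_0$, with variances at most $C\epsilon^2a^2$ and $C\epsilon^2b^2$.

Let primes refer to $U'$. Terms linear in $\theta$ vanish, because $E_0\zeta=E_0H=0$ and the blocks are independent. By (11), the inner product for one $y$ observation is
$$1+E_0G_yG_y'+\theta^2E_0(\zeta\zeta')\,E_0\{HH'(1+G_y)(1+G_y')\}\le1+C\epsilon^2\Big(\frac{a^2r}{s_\beta}+\frac r{s_\gamma}\Big).$$
Since $s_\gamma L\ge n_y$, this proves the first bound in (14).

For $z$, the conditional mean of $\zeta(1+G_z)$ is $O(b)$. Applying (11) block by block shows that each expectation below is nonnegative, and that
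$$\chi=E_0G_zG_z'+\theta^2E_0(HH')\,E_0\{\zeta\zeta'(1+G_z)(1+G_z')\}\le C\epsilon^2\frac{b^2r}{s_\gamma}+C\theta^2\Big(\frac r{s_\beta}\Big)^k\Big(b^2+\frac r{s_\gamma}\Big).$$
Now use $b^2/s_\gamma=L/n_z$, $\ \theta^2b^2\le\epsilon^2(s_\beta/t)^ktL/n_z$ and $r/s_\gamma\le b^2r/t$. ∎

### C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Take $k=1$ in Lemma 2, and let $\bar P$ be the mixture over $U$ of the laws of all the data. For small $\epsilon$, its chi-squared divergence from the law under $P_0$ is at most $Ep^{\kappa r}-1=o(1)$. Every estimator therefore errs by at least $|\Delta|/2$ with probability at least $1/2-o(1)$ under one of these laws.

For the term $n^{-1/2}$, take a uniform sign design with $f^*=f(\beta_1e_1)$ and $g^*=f(\gamma_1e_1)$. Then $I^*=\{f(\beta_1)-1/2\}\{f(\gamma_1)-1/2\}$. Start from $\beta_1=\gamma_1=1$ and increase the coefficient of the trait with sample size of order $n$ by $\epsilon n^{-1/2}$. The functional moves by at least $c\epsilon n^{-1/2}$, while the Kullback–Leibler divergence is at most $C\epsilon^2$. Le Cam's two-point bound completes the proof. ∎

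**Proof of Theorem 3(i).** Compute $\hat f$ as before. Spend the first three queries on $Ez$, $E\hat f$ and $E(\hat fz)$. These replace the averages over $\mathcal I_z$ in (4), with error $O(n_z^{-1/2})$. All later queries will have $\upsilon_j\le C\tau$. In (3), replace $\xi_{i,\phi}$ by the difference of the answers for $E([\phi]z)$ and $E([\phi]g_i)$. This difference is $\mu_{i,\phi}+O(\tau)$, so (9) holds.

It remains to obtain $\tilde g$ with $\|\tilde g-g^*\|\le Cb$. We use iterative hard thresholding (Jain, Tewari and Kar, 2014). For $\|\gamma'\|_2\le C_0$, the population score is
$$G=E[x^\top\{z-f(x\gamma')\}]=\mathsf H(\gamma-\gamma'),$$
where $\mathsf H$ averages $E\{f'(x\gamma'')x^\top x\}$ over the segment from $\gamma'$ to $\gamma$. Its eigenvalues lie in $[c,C]$. The lower bound follows by restricting to $|x\gamma''|\le C'$ for a large constant $C'$ and using Assumption 1. Hence a constant step $\lambda$ gives $\|\gamma'+\lambda G-\gamma\|_2\le(1-c')\|\gamma'-\gamma\|_2$ for some $c'>0$.

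Query $v^\top G$ for all $v\in\mathcal V$, and choose any vector $\hat G$ that matches the answers within $C\tau$. By (8), $\|(\hat G-G)_J\|_2\le C\tau(1+\sqrt{|J|/t})$ for every index set $J$.

Let $q=\gamma'+\lambda\hat G$, and keep the set $\hat S$ of its $s'=\lceil(1+4/c'^2)s_\gamma\rceil$ largest entries in magnitude. Write $S=\mathrm{supp}(\gamma)$ and $J=S\cup\hat S$. Then
$$\|q_{S\setminus\hat S}\|_2^2\le\frac{s_\gamma}{s'-s_\gamma}\|q_{\hat S\setminus S}\|_2^2\le\frac{c'^2}4\|(q-\gamma)_J\|_2^2.$$
It follows that
$$\|q_{\hat S}-\gamma\|_2\le(1+c'/2)\|(q-\gamma)_J\|_2\le(1-c'/2)\|\gamma'-\gamma\|_2+Cb.$$
Project $q_{\hat S}$ onto the ball of radius $C_0$ and repeat. After $O(\log n_z)$ rounds the error is at most $Cb$. The proof of Theorem 1 now applies, and the total number of queries is $p^{O(t)}$. ∎

**Reduction for parts (ii) and (iii).** The two-point bound $n^{-1/2}$ also holds for query estimators. Changing $\beta_1$ changes no query. Changing $\gamma_1$ moves each query by at most $C\epsilon n_z^{-1/2}\|\phi\|$, so the same answers remain permitted.

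Next consider $k\ge2$. If $s_\gamma L<n_y$, then $B_{k,t}\le a^2b\le B_{1,t}$. If $s_\gamma L\ge n_y$ and $s_\gamma b^2<1$, then $B_{k,t}\le a^2\sqrt{L/n_y}\le n^{-1/2}$ for large $n$. Otherwise $t\le s_\gamma b^2$ by hypothesis. Terms with $k>K$ are at most $n^{-1/2}$. It therefore suffices to prove a lower bound $c|\Delta|$ for each family in Lemma 2. Choose $\epsilon$ small in terms of $A$, and so that $C\epsilon^2\le\kappa/4$ in (14).

**Proof of Theorem 3(ii).** Let $Y$ be the $y$ cohort together with the estimator's random seed. Under $P_0$, answer exactly. The resulting queries $\psi_j\in\{\phi_j,\phi_jz\}$ and the output are functions of $Y$. Normalize so that $E_0\phi_j^2=1$. Under $P_U$, return $E_0\psi_j$ whenever it is permitted. By Lemma 2(b), it is permitted if $|E_U\psi_j-E_0\psi_j|\le\upsilon_j/2$.

Since $Y$ carries information about $U$, we work with the unnormalized posterior $\nu(dU)=\Lambda_U(Y)\pi(dU)$, where $\pi$ is the law of $U$. Under the mixture, an event $\{U\in\mathcal A(Y)\}$ has probability $E_0\nu(\mathcal A(Y))$.

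Put $r_j=\lfloor16\log(j+1)/(\kappa L)\rfloor\le32At/\kappa$. By (14), for small $\epsilon$,
$$\chi(U,U')\le\upsilon_j^2/8\ \text{ if }r\le r_j,\qquad\chi(U,U')\le CLr^{k+1}\upsilon_j^2\ \text{ always}.$$
Let $\mathcal A_j=\{U:E_U\psi_j-E_0\psi_j>\upsilon_j/2\}$. Cauchy–Schwarz in $L_2(P_0)$ gives
$$\frac{\upsilon_j^2}4\nu(\mathcal A_j)^2\le\iint_{\mathcal A_j^2}\chi\,d\nu\,d\nu\le\frac{\upsilon_j^2}8\nu(\mathcal A_j)^2+\upsilon_j^2Z_j,$$
where $Z_j=CL\iint r^{k+1}\mathbf 1\{r>r_j\}\,d\nu\,d\nu$ does not depend on the query. Thus $\nu(\mathcal A_j)\le\sqrt{8Z_j}$, and the same holds for deviations of the opposite sign. By (13) and (14),
$$E_0Z_j\le CL\,E\big[r^{k+1}p^{\kappa r/4}\mathbf 1\{r>r_j\}\big]\le CLp^{-\kappa(r_j+1)/2}\le CLp^{-\kappa/4}(j+1)^{-4}.$$
The last step uses $r_j+1\ge1/2+8\log(j+1)/(\kappa L)$.

Summing over $j$, some null answer is forbidden with probability at most $C\sqrt Lp^{-\kappa/8}=o(1)$. Moreover, the laws of $Y$ under $P_0$ and under the mixture are $o(1)$ apart in total variation, by (13) and (14). The two laws of the output are therefore $o(1)$ apart, while the targets differ by $|\Delta|$. ∎

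**Proof of Theorem 3(iii).** Put $D=AtL$. Expand the likelihood ratio of the $z$ cohort as $\sum_J\prod_{i\in J}\{\ell_U(x_i,z_i)-1\}$. Terms with $|J|>D$ contribute nothing to the mean of an estimator of order $D$. By orthogonality and Cauchy–Schwarz,
$$(\bar E\check I)^2\le E_0\check I^2\cdot E\Big[p^{\kappa r/4}\sum_{j\le D}\frac{(3n_z\chi)^j}{j!}\Big].$$
Choose $A'\ge1$ so that $(k+1)A\log u+1\le\kappa u/2$ for all $u\ge A'$, and then choose $\epsilon$ small.

If $r\le A't$, the inner sum is at most $e^{3n_z\chi}\le p^{\kappa r/2}$. If $r>A't$, then $3n_z\chi\le tL(r/t)^{k+1}$, so the sum is at most $(r/t)^{(k+1)D}e^{tL}\le p^{\kappa r/2}$. By (13), the expectation is at most $2$ for large $n$. The maximal root mean squared error $\mathcal E$ thus satisfies $|\Delta|-\mathcal E\le\sqrt2\,\mathcal E$. ∎

### D. Proof of Theorem 4

If $s_\gamma L<n_y$, then $a^2b\le B_{1,1}$ and (6) contradicts Theorem 2. So assume $s_\gamma L\ge n_y$, which implies $n=n_y\le n_z$. Put
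$$s=s_\beta-2,\qquad\Gamma=n^{\eta/6},\qquad\theta=\Gamma^{-2}\min(1,s/\sqrt{n_z}),\qquad a_0^2=\Gamma^{-3}s/n.$$
Since $n_z\le n^2$, we have $\theta\ge\Gamma a_0^2$.

*Step 1: the target law.* Write $x=(1,e_1,e_2,w,w')$, where $w$ has $q=\lfloor p/2\rfloor$ coordinates and $e_1,e_2,w'$ consist of independent uniform signs. Let $T_0$ be the standardized sum of $w'$ over a set $V$ whose size is the odd one of $s_\gamma-1$ and $s_\gamma-2$. Put $\zeta=\mathrm{sgn}\,T_0$, and let $\vartheta=\theta$ if $\zeta=1$ and $\vartheta=\theta/2$ otherwise. For $u=\mathbf 1_S/\sqrt s$ with $|S|=s$, set
$$w\mid w',e_1,e_2\sim N(0,I_q+\vartheta uu^\top),\qquad f^*=f(\beta_0+e_1+a_0wu),\qquad g^*=f(e_2+\epsilon bT_0),$$
where $F''(\beta_0)\ne0$. This law belongs to $\mathcal P$.

For standard normal $W$, the derivative of $EF(\beta_0+a_0\sqrt vW)$ in $v$ is $(a_0^2/2)EF''(\beta_0+a_0\sqrt vW)$. Conditioning on $w'$ therefore gives
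$$I^*=\tfrac18a_0^2\theta\{F''(\beta_0)+O(a_0)\}\,E\{\zeta F(\epsilon bT_0)\}.$$
By (12), $|I^*|$ exceeds twice the tolerance in (6) for large $n$.

*Step 2: from a graph to Gaussian rows.* Let $Q=\max(n_z,s^2)\le n^2$. Take $M=2\lceil\Gamma Q\rceil$ vertices and clique size $\lceil4\sqrt Q\rceil\le M^{1/2-c}$. Consider the adjacency matrix between the two halves of the vertex set.

Let $\mu=1/\log M$, and let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each edge by a draw from $\varphi_\mu$. Replace each non-edge by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection sampling. An unplanted entry is then within $P\{N(\mu,1)>\mu^{-1}\log2\}=o(M^{-2})$ of $N(0,1)$ in total variation. At total cost $o(1)$, we may treat the matrix as independent Gaussian noise, with mean $\mu$ on the planted block if there is one.

Run the remaining steps for every pair $(j,m)$ with $\sqrt Q\le j\le M/2$ and $s\le m\le M/2$, using only the first $m$ columns. If there is a clique, each half contains at least $\sqrt Q$ of its vertices with probability tending to one. Some pair is then *correct*, meaning that there are exactly $j$ planted rows and exactly $s$ retained planted columns.

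Multiply on the left by a Haar orthogonal matrix, and keep $N'=(2n_y+3n_z)\lceil\log^2n\rceil=o(M)$ rows. Without a clique, they are independent standard normal vectors. With a clique, we use the theorem of Diaconis and Freedman (1987): the first $N'$ coordinates of a uniform point on the sphere of radius $\sqrt{M'}$ in $\mathbb R^{M'}$ are within $2(N'+3)/(M'-N'-3)$ of independent normals in total variation. For a correct pair, the rows are thus within $o(1)$ of independent $N(0,I_m+\theta_juu^\top)$ vectors, where $\theta_j=2\mu^2js/M\ge\theta$.

Mixing a row with fresh Gaussian noise lowers its spike to any chosen value in $[0,\theta_j]$, and leaves a standard normal row standard normal.

*Step 3: generating the cohorts.* Divide the rows into $\lceil\log^2n\rceil$ batches and treat the batches independently. Place the $m$ columns at uniformly random positions $J\subset\{1,\dots,q\}$, and fill the other positions with standard normals. Write $S\subset J$ for the planted positions, with $S$ empty if there is no clique. Draw $V$ uniformly, and draw $e_1,e_2,w'$ for each individual.

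For a member of the $z$ cohort, lower the spike to $\vartheta_i$ and draw $z_i$ from $g^*$.

The $y$ cohort must follow a logistic model in the unknown direction $u$. A standard logistic variable has the law of a standard normal times an independent scale $\varsigma$, where $\varsigma/2$ has the Kolmogorov distribution (Andrews and Mallows, 1974). All negative moments of $\varsigma$ are finite. Draw $\varsigma_i$ and $W_i\sim N(0,1)$, and put
$$D_i^2=a_0^2(1+\vartheta_i)+\varsigma_i^2,\qquad\lambda_i=a_0(1+\vartheta_i)/D_i,\qquad y_i=\mathbf 1\{\beta_0+e_{1i}+D_iW_i>0\}.$$
Lower the spike of the row to $\vartheta_i-\lambda_i^2$, and add $\lambda_iW_i\mathbf 1_J^\top/\sqrt s$.

Since $\lambda_i\le2a_0/\varsigma_i$, $\ \theta\ge\Gamma a_0^2$ and $na_0^2=o(s)$, with probability tending to one
$$\max_i\lambda_i^2\le\theta/2,\qquad\sum_i\lambda_i^2W_i^2\le s.\tag{15}$$
If (15) fails, return an arbitrary data set.

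*Step 4: the law of a batch.* By (15), each column in $J$ is shifted by a common vector of norm at most one. Condition on $S$, the planted columns and all variables other than $J$ and $w$. The set $J\setminus S$ is then uniform, and the unplanted columns are standard normal before the shift. Their law after the shift has chi-squared divergence at most
$$\exp\{(e-1)m^2/(q-s)\}-1=o(1)$$
from the unshifted law, since $m^2\le C\Gamma^2n^4$ and $p\ge n^5$. We may therefore suppose that only the columns in $S$ are shifted.

For a correct pair, given $(\varsigma_i,w_i')$, the row $w_i$ is then $N(0,I_q+\vartheta_iuu^\top)$. The variable $D_iW_i-a_0w_iu$ is jointly Gaussian with $w_i$, is uncorrelated with it, and has variance $\varsigma_i^2$. After averaging over $\varsigma_i$, it is standard logistic and independent of $x_i$. Given $(S,V)$, the batch is thus within $o(1)$ of a sample from the law in Step 1.

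Without a clique, $w$ is independent of everything else. The trait $z$ follows $g^*$, and $P(y=1\mid x)$ depends only on $(e_1,\zeta)$, varying by $O(a_0^2)$ with $\zeta$. Average over $V$, and compare with the law $P_0\in\mathcal P$ that has the same distributions of $x$, $(e_1,y)$ and $(e_2,z)$, and in which each trait depends on $x$ only through its own sign. With $r$ the overlap of two copies of $V$, (11) and (13) bound the chi-squared divergence by
$$E\exp\{C(a_0^4n_y+\epsilon^2b^2n_z)r/s_\gamma\}-1\le Ep^{\kappa r}-1=o(1).$$
Here we used $s_\gamma L\ge n_y$ and took $\epsilon$ small. Also $I^*(P_0)=0$.

*Step 5: the test.* Suppose a polynomial-time estimator satisfies (6). Let a batch vote for a clique when $|\check I|$ exceeds the tolerance in (6). Declare a clique if a majority of batches vote for it for some pair $(j,m)$.

Without a clique, and also for a correct pair, each vote is wrong with probability at most $1/3+o(1)$. After the approximations of Step 2, the votes for a given pair are independent. Its majority is therefore wrong with probability at most $e^{-c\log^2n}$. A union bound over at most $M^2$ pairs shows that both error probabilities of the test vanish. The test runs in time polynomial in $M$, which contradicts the conjecture. ∎

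## References

Andrews, D. and Mallows, C. (1974). Scale mixtures of normal distributions. *JRSS B*.

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *JRSS B*.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.*

Choo, D. and d'Orsi, T. (2021). The complexity of sparse tensor PCA. arXiv:2106.06308.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré*.

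Ding, Y., Kunisky, D., Wein, A. and Bandeira, A. (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *JACM*.

Guo, Z., Wang, W., Cai, T. T. and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. *JASA*.

Gupta, V., Jung, C., Noarov, G., Pai, M. and Roth, A. (2022). Online multivalid learning. *ITCS*.

Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration. *ICML*.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal. arXiv:2507.02275.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.

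Kivinen, J. and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.*

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Ma, R., Guo, Z., Cai, T. T. and Li, H. (2024). Statistical inference for genetic relatedness based on high-dimensional logistic regression. *Statist. Sinica*.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*

Meza, I. (2025). Residual balancing for non-linear outcome models in high dimensions. arXiv:2511.00324.

Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*

Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.

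Wang, J., Li, S. and Li, H. (2021). A regression-based approach to robust estimation and inference for genetic covariance. arXiv:2106.04106.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression. arXiv:2605.21360.

Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). The decaying missing-at-random framework. arXiv:2305.12789.
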